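# Copeland Dueling Bandit Problem: A Short Proof That CW-RMED Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Komiyama, Honda and Nakagawa (2016) showed that their algorithm CW-RMED attains the optimal logarithmic regret in the Copeland dueling bandit problem. We give a short, self-contained proof for the same algorithm, with the same constant and for all values of its hyperparameters. The regret is bounded on each sample path by counting draws, and probability enters only through the moments of two random variables. No continuity theory for set-valued maps is needed. The argument also covers the efficient variant ECW-RMED and weakens the original uniqueness assumption. It further shows that the hyperparameter $\beta$ may be zero if exactly tied pairs are redrawn.

## 1 Introduction

In a dueling bandit problem, a learner repeatedly selects two of $K$ arms and sees only which of them wins a noisy comparison. Preferences can be cyclic, so there may be no arm that beats every other. A natural target is then a Copeland winner, an arm that is beaten by as few arms as possible.

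Komiyama, Honda and Nakagawa (2016), henceforth KHN, expressed the cost of learning such an arm as the value $C^*$ of a family of linear programs. Every strongly consistent algorithm has expected regret at least $(C^*-o(1))\log T$. Their main theorem states that CW-RMED attains this bound when the optimal solution is unique.

This paper gives a simpler proof of that theorem. Let $\tau$ be the sample size from which all empirical means stay accurate. The forced exploration of CW-RMED reaches this sample size only around round $\exp(\tau^2/\alpha^2)$, which is far too late to charge every earlier round to the regret. However, the algorithm asks for only $O(\log t)$ comparisons by round $t$. Exploration misdirected by inaccurate estimates therefore costs $O(\tau^2)$, and $\tau^2$ has a finite mean.

### 1.1 Related work

Zoghi et al. (2015) obtained logarithmic regret for the Copeland problem with a larger constant. CW-RMED descends from DMED (Honda and Takemura, 2010) and from RMED (Komiyama et al., 2015), which assumes that one arm beats all the others.

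Another line of work treats general structured bandits (Combes et al., 2017; Degenne et al., 2020). These papers analyze different algorithms and assume a unique optimal action. They use concentration inequalities for sums of divergences, with exploration thresholds above the $\log t$ of CW-RMED. The only earlier proof we know for CW-RMED itself is that of KHN.

**Existing ideas used here:** The lower bound is the change of measure of Lai and Robbins (1985), applied as in KHN to the most frequently drawn arm. We only shorten that argument. In the upper bound, the idea that a wrong candidate survives for a time exponential in its empirical divergence comes from the analyses of DMED, RMED and CW-RMED. KHN use our rescaling of the linear program for a computational purpose in their Section 4.2.1, and they use versions of Lemma 1 inside their proofs. Sample-path analysis of forced exploration appears in Cowan and Katehakis (2020). The stability of optimal vertices and the method of types (Cover and Thomas, 2006) are textbook tools.

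**Contributions:** First, we replace the four probabilistic and topological lemmas behind KHN's upper bound by one pathwise count (Theorem 3 and Appendix C). Second, this count allows a weaker uniqueness assumption and $\beta=0$ (Section 4.4). Finally, we include a proof of the lower bound (Theorem 2), so that optimality is established without relying on any result of KHN.

## 2 Problem Setup

There are $K\ge2$ arms. A preference matrix $\nu$ has entries $\nu_{i,j}=1-\nu_{j,i}\in[0,1]$, and $i$ *beats* $j$ if $\nu_{i,j}>1/2$. The matrix is *tie-free* if $\nu_{i,j}\ne1/2$ for all $i\neq j$. Let $\mathcal P$ be the set of the $m=K(K-1)/2$ unordered pairs of distinct arms. For $e=\{i,j\}$ with $i>j$, write $\nu_e=\nu_{i,j}$.

Let $S_i(\nu)$ be the set of arms that beat $i$, let $I_i(\nu)$ be the set of arms that $i$ beats, and put $L_i(\nu)=|S_i(\nu)|$. Let $L^{(1)}\le L^{(2)}$ be the two smallest of the numbers $L_i(\nu)$, counted with multiplicity. The set of Copeland winners and the regret of a comparison are
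$$
\mathcal C(\nu)=\{i:L_i(\nu)=L^{(1)}\},\qquad
r_{i,j}(\nu)=\frac{L_i(\nu)+L_j(\nu)-2L^{(1)}}{2(K-1)}\in[0,1].
$$

The true matrix $\mu$ is unknown and tie-free. In each round the learner draws a pair in $\mathcal P$ or a self-pair $(i,i)$, which is uninformative. The regret $R(T)$ is the sum of $r_{i,j}(\mu)$ over the first $T$ draws.

We realize the feedback by independent variables $X_{e,n}\sim\mathrm{Bernoulli}(\mu_e)$, with the $n$-th draw of $e$ returning $X_{e,n}$. Let $\hat\mu_{e,n}$ be the mean of $X_{e,1},\dots,X_{e,n}$, and put $\hat\mu_{e,0}=1/2$. At any moment, $N_e$ is the number of draws of $e$ so far, and $\hat\mu$ is the matrix with $\hat\mu_e=\hat\mu_{e,N_e}$.

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put
$$
d(p)=\mathrm{kl}(p,1/2)=p\log(2p)+(1-p)\log(2(1-p)).
$$
This function is continuous on $[0,1]$ and positive except at $1/2$.

## 3 Regret Lower Bound

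We first recall KHN's linear programs. Let $\nu$ be tie-free and $i\in\mathcal C(\nu)$. Let $\mathcal F_i(\nu)$ be the family of all sets
$$
F=\{\{i,k\}:k\in I\}\cup\{\{j,k\}:k\in S\},
$$
where $j\ne i$, the integer $l$ satisfies $\max\{0,L^{(1)}-1\}\le l\le L^{(2)}$, and
$$
\begin{aligned}
&I\subseteq I_i(\nu), && |I|=l+1-L^{(1)},\\
&S\subseteq S_j(\nu)\setminus\{i\}, && |S|=\max\{0,\,L_j(\nu)-l-\mathbf 1\{j\in I\}\}.
\end{aligned}\tag{1}
$$
Two tie-free matrices *disagree* on a pair if they give it different winners. The family $\mathcal F_i(\nu)$ describes the ways in which $i$ could fail to be a Copeland winner.

**Lemma 1** (Reversal sets). *Let $\nu,\nu'$ be tie-free and $i\in\mathcal C(\nu)$. Let $D$ be the set of pairs on which $\nu$ and $\nu'$ disagree.*

*(a) If $D\in\mathcal F_i(\nu)$, then $i\notin\mathcal C(\nu')$.*

*(b) If $i\notin\mathcal C(\nu')$, then $F\subseteq D$ for some $F\in\mathcal F_i(\nu)$.*

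Define a polytope and a linear cost by
$$
\mathcal X_i(\nu)=\Big\{x\in[0,1]^{\mathcal P}:\ \sum_{e\in F}x_e\ge1\ \text{ for all }F\in\mathcal F_i(\nu)\Big\},
\qquad
c_\nu(x)=\sum_{e\in\mathcal P}\frac{r_e(\nu)\,x_e}{d(\nu_e)}.
$$
By Lemma 1(a), no $F$ is empty, so $\mathcal X_i(\nu)$ contains the all-ones vector. Put
$$
C^*(\nu)=\min\{c_\nu(x):\ i\in\mathcal C(\nu),\ x\in\mathcal X_i(\nu)\},
$$
and call a minimizer $(i,x)$ *optimal for $\nu$*.

The substitution $q_e=x_e/d(\nu_e)$ turns $\mathcal X_i(\nu)$ into KHN's region $\mathcal R_i(\nu)$, so $C^*$ is their $\min_i C_i^*$. The advantage of the variables $x$ is that the polytope depends only on who beats whom.

An algorithm is *strongly consistent* if $\mathbb E[R(T)]=o(T^a)$ for every $a>0$ and every tie-free matrix.

**Theorem 2** (KHN, Theorem 2). *Every strongly consistent algorithm satisfies*
$$
\mathbb E[R(T)]\ge C^*(\mu)\log T-o(\log T).
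$$

Lemma 1 and Theorem 2 are proved in Appendix B.

## 4 Algorithms

### 4.1 CW-RMED

Algorithm 1 is CW-RMED written in the variables $x$. Each draw takes one round, and $t$ denotes the current round.

> **Algorithm 1** (parameters $\alpha>0$ and $\beta\ge0$).
> Start with the lists $Q=\mathcal P$ and $Q'=\emptyset$, and repeat the following *pass*.
>
> 1. Go through the pairs $e\in\mathcal P$, and make a *forced draw* of $e$ if
> $$N_e<\alpha\sqrt{\log t},\quad\text{or}\quad|\hat\mu_e-1/2|<\beta/\log\log t,\quad\text{or}\quad\hat\mu_e=1/2.\tag{2}$$
> 2. While $Q$ is nonempty, remove a pair from $Q$ and draw it. Then make a *decision* with the updated statistics:
>    - (a) If $(N_e\,d(\hat\mu_e)/\log t)_{e}\in\mathcal X_i(\hat\mu)$ for some $i\in\mathcal C(\hat\mu)$, take such an $i$ and request $(i,i)$.
>    - (b) Otherwise, take $(i,x)$ optimal for $\hat\mu$. Request $(i,i)$ and every $e\in\mathcal P$ with $N_e\,d(\hat\mu_e)<x_e\log t$.
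>
>    In both cases, $i$ is called the *candidate*. Add to $Q'$ each requested pair that is not already in $Q\cup Q'$.
> 3. Set $Q\leftarrow Q'$ and $Q'\leftarrow\emptyset$.

The lists $Q$ and $Q'$ are KHN's $L_R$ and $L_N$. The following points relate this description to theirs.

- For $\beta>0$ and $t\ge3$, the last clause of (2) is redundant. It is included to cover $\beta=0$.
- Their pseudocode admits only distinct pairs into $L_N$. Like their text and proof, we also admit self-pairs, which would otherwise never be drawn.
- Their text checks the forcing condition in every round, while their pseudocode checks it once per pass. Our proof applies verbatim to both.
- The proof allows any convention in rounds $t\le2$, and any choice of candidate and further requests when $\hat\mu$ has a tie.

Define $\bar x\in[0,1]^{\mathcal P}$ by $\bar x_e=\max\{x_e:(i,x)\text{ is optimal for }\mu\}$.

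**Theorem 3** (Main theorem). *For every tie-free $\mu$, every $\alpha>0$ and every $\beta\ge0$, CW-RMED satisfies*
$$
\mathbb E[R(T)]\le c_\mu(\bar x)\log T+o(\log T).
$$
*In particular, if the optimal $(i,x)$ for $\mu$ is unique, then*
$$
\mathbb E[R(T)]\le C^*(\mu)\log T+o(\log T).
$$

KHN assume that the minimizing winner is unique and that each winner's program has a unique solution. This makes the optimal $(i,x)$ unique, so Theorem 3 contains their Theorem 3. The proof is in Appendix C.

### 4.2 ECW-RMED

Let $\mathcal X_i^{\mathrm E}(\nu)$ be the set of $x\in[0,1]^{\mathcal P}$ such that

- $x_{\{i,k\}}=1$ for all $k\in I_i(\nu)$, and
- $\sum_{k\in S}x_{\{j,k\}}\ge1$ for all $j\ne i$ and all $S\subseteq S_j(\nu)\setminus\{i\}$ of size $L_j(\nu)-L^{(1)}+1$.

ECW-RMED optimizes over these polytopes in step 2(b).

**Theorem 4** (cf. KHN, Theorem 4). *Theorem 3 holds for ECW-RMED when optimality, $\bar x$ and $C^*$ are defined using $\mathcal X^{\mathrm E}_i$.*

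### 4.3 Comparison with the original proof

The table shows what replaces each part of KHN's upper bound. Lemma numbers refer to the arXiv version of their paper.

| Source of regret | KHN | This paper |
|---|---|---|
| Forced draws | Lemma 10: deviation bounds at a moving threshold | A direct count |
| Wrong candidate | Lemma 11: multiple integrals, integration by parts, and a divergence inequality from DMED | The inequality $t\le W$ for one integrable variable $W$ |
| Exploration with accurate estimates | Lemmas 12 and 14–17: an auxiliary program and three results of Hogan (1973) | A polytope has finitely many vertices |
| Exploration with inaccurate estimates | Lemma 13: a cutoff at $(\log\log T)^{1/3}$ samples, using $\beta>0$ | The inequality $\log t<\tau^2/\alpha^2$ |

### 4.4 On uniqueness and the hyperparameter $\beta$

KHN's uniqueness assumption forces the Copeland winner to be unique. Indeed, suppose that a winner $j$ beats a winner $i$. The pair $\{i,j\}$ has zero regret and lies in no member of $\mathcal F_i(\mu)$, so its coordinate in the program for $i$ is free. Theorem 3 is unaffected by such coordinates. It gives the optimal constant whenever all optimal solutions agree on the pairs of positive regret, since then $c_\mu(\bar x)=C^*(\mu)$.

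KHN conjectured that $\beta$ is needed only by their analysis. Theorems 3 and 4 confirm this, provided that pairs with empirical mean exactly $1/2$ are still redrawn.

## 5 Conclusion

The optimal regret bound of CW-RMED follows from counting draws on a fixed sample path. We have not tried to make the additive constant small. We also leave open whether CW-RMED is optimal when optimal solutions differ on pairs of positive regret.

## Appendix A: Facts

Besides Markov's inequality and the strong law of large numbers, we use two standard facts.

**Fact 5** (Hoeffding, 1963). *For $n\ge1$ and $\delta>0$, we have $\mathbb P(|\hat\mu_{e,n}-\mu_e|>\delta)\le2\exp(-2n\delta^2)$.*

**Fact 6.** *A nonempty bounded polyhedron is the convex hull of its finitely many vertices.*

## Appendix B: Proofs on the Regret Lower Bound

**Proof of Lemma 1.** (a) Let $D$ arise from $(j,l,I,S)$ as in (1). Then
$$
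L_i(\nu')=L^{(1)}+|I|=l+1,\qquad L_j(\nu')=L_j(\nu)-|S|-\mathbf 1\{j\in I\}\le l.
$$

(b) Choose $j$ with $L_j(\nu')<L_i(\nu')$, and put
$$
I'=I_i(\nu)\cap S_i(\nu'),\qquad S'=\big(S_j(\nu)\cap I_j(\nu')\big)\setminus\{i\},\qquad l=L^{(1)}+|I'|-1.
$$
The pairs joining $i$ to $I'$ and $j$ to $S'$ lie in $D$, and
$$
L_j(\nu)-|S'|-\mathbf 1\{j\in I'\}\ \le\ L_j(\nu')\ \le\ L_i(\nu')-1\ \le\ l.
$$
Hence $l\ge\max\{0,L^{(1)}-1\}$ and $|S'|\ge L_j(\nu)-l-\mathbf 1\{j\in I'\}$.

If $l\le L^{(2)}$, then (1) holds with $I=I'$ and a suitable $S\subseteq S'$. If $l>L^{(2)}$, replace $l$ by $L^{(2)}$, and replace $j$ by an arm other than $i$ with $L_j(\nu)=L^{(2)}$. Then (1) holds with $S=\emptyset$ and a suitable $I\subseteq I'$. ∎

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1/2)$. All counts $N_e$ are taken after round $T$.

Let $J$ be the arm that appears in the most rounds, with ties broken by index. If $J$ is not a winner, then at least $T/K$ rounds each cost at least $1/(2K)$. Markov's inequality and consistency give, for every tie-free $\nu$,
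$$
\mathbb P_\nu(J\notin\mathcal C(\nu))\le 2K^2\,\mathbb E_\nu[R(T)]/T=o(T^{\varepsilon-1}).\tag{3}
$$

For each $e$, choose $\lambda_e\in(0,1)$ strictly on the other side of $1/2$ from $\mu_e$, with $\mathrm{kl}(\mu_e,\lambda_e)<(1+\varepsilon)d(\mu_e)$. Let $\Lambda_e(n)$ be the log-likelihood ratio of $\mu_e$ against $\lambda_e$ for $X_{e,1},\dots,X_{e,n}$. By the strong law, the following sum of nonnegative terms is finite $\mathbb P_\mu$-almost surely:
$$
B=\sum_{e\in\mathcal P}\ \sup_{n\ge0}\big(\Lambda_e(n)-(1+\varepsilon)\,n\,d(\mu_e)\big).
$$

Take $i\in\mathcal C(\mu)$ and $F\in\mathcal F_i(\mu)$. Let $\nu$ equal $\lambda$ on $F$ and $\mu$ elsewhere, so that $i\notin\mathcal C(\nu)$ by Lemma 1(a). The likelihood ratio of $\mu$ against $\nu$ for the first $T$ rounds is $\exp(\Lambda_F)$, where $\Lambda_F=\sum_{e\in F}\Lambda_e(N_e)$. By (3),
$$
\mathbb P_\mu\big(J=i,\ \Lambda_F\le(1-\varepsilon)\log T\big)\le T^{1-\varepsilon}\,\mathbb P_\nu(J=i)\to0.
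$$

There are finitely many choices of $(i,F)$. So with $\mathbb P_\mu$-probability tending to one, we have $J\in\mathcal C(\mu)$, $B\le\varepsilon\log T$, and $\Lambda_F>(1-\varepsilon)\log T$ for all $F\in\mathcal F_J(\mu)$. On this event,
$$
\sum_{e\in F}N_e\,d(\mu_e)\ \ge\ \frac{\Lambda_F-B}{1+\varepsilon}\ \ge\ a:=\frac{1-2\varepsilon}{1+\varepsilon}\log T\qquad\text{for all }F\in\mathcal F_J(\mu).
$$
The vector with coordinates $x_e=\min\{1,N_e\,d(\mu_e)/a\}$ then lies in $\mathcal X_J(\mu)$, and
$$
R(T)\ge\sum_{e\in\mathcal P} r_e(\mu)N_e\ge a\,c_\mu(x)\ge a\,C^*(\mu).
$$
Since $R(T)\ge0$ always, $\mathbb E[R(T)]\ge(1-o(1))\,a\,C^*(\mu)$. Letting $\varepsilon\downarrow0$ gives the theorem. ∎

## Appendix C: Proofs of Theorems 3 and 4

We use two lemmas, proved in Appendices D and E. Neither involves the algorithm.

**Lemma 7** (Stability). *For all sufficiently small $\delta>0$, if $\max_e|\nu_e-\mu_e|\le\delta$, then every $(i,x)$ that is optimal for $\nu$ is optimal for $\mu$.*

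**Lemma 8** (Two moments). *For $\delta>0$, let*
$$
\tau=\min\{n\ge1:\ |\hat\mu_{e,s}-\mu_e|\le\delta\ \text{ for all }e\in\mathcal P\text{ and all }s\ge n\},
$$
$$
W=\prod_{e\in\mathcal P}W_e,\qquad
W_e=\sum_{n\ge0}\exp\big(n\,d(\hat\mu_{e,n})\big)\,\mathbf 1\big\{(\hat\mu_{e,n}-\tfrac12)(\mu_e-\tfrac12)\le0\big\}.
$$
*Then $W_e\ge1$ for every $e$, and both $\mathbb E[\tau^2]$ and $\mathbb E[W]$ are finite.*

**Proof of Theorem 3.** Fix $\varepsilon>0$. Choose $\delta>0$ so small that Lemma 7 applies and that, for all $e\in\mathcal P$ and $p\in[0,1]$,
$$
|p-\mu_e|\le\delta\quad\Longrightarrow\quad|p-1/2|\ge\delta\ \text{ and }\ d(\mu_e)\le(1+\varepsilon)\,d(p).\tag{4}
$$
Fix a sample path on which $\tau$ and $W$ are finite, and let the algorithm run forever.

Call $e\in\mathcal P$ *young* while $N_e<\tau$. If $e$ is not young, then $|\hat\mu_e-\mu_e|\le\delta$, so by (4) the estimate $\hat\mu_e$ is strictly on the correct side of $1/2$.

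Call the decision in round $t$ *exceptional* if $t\le2$, or if some young pair $e$

- is requested, or
- has $N_e<\alpha\sqrt{\log t}$, or
- has $\hat\mu_e=1/2$.

Call all other decisions *regular*. At a regular decision, $\hat\mu$ is tie-free.

Apart from the $m$ draws of the initial list, each draw is either forced or results from an earlier addition to $Q'$. Each addition produces one draw. It therefore suffices to bound the cost of the forced draws and of the additions made in rounds $t\le T$.

*Step 1: Forced draws.* Consider a forced draw of $e$ in a round $t\ge3$. By (2) and (4), either $N_e<\max\{\tau,\alpha\sqrt{\log T}\}$ just before the draw, or $\log\log t<\beta/\delta$. So the number of forced draws, including any in the first two rounds, is at most
$$
m\big(\tau+\alpha\sqrt{\log T}\big)+\exp(\exp(\beta/\delta)).
$$

*Step 2: Exceptional decisions.* Suppose that a young pair $e$ with $N_e=n$ makes a decision in a round $t\ge3$ exceptional. Either $e$ is in $Q\cup Q'$ after the decision, or it satisfies (2) until it is next drawn. In both cases, its $(n+1)$-th draw occurs in the current pass or the next one.

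Thus each of the $m\tau$ choices of $(e,n)$ accounts for decisions in at most two passes. A pass contains at most $K^2$ decisions, so at most $2+2K^2m\tau$ decisions are exceptional. Each of them adds at most $K^2$ pairs.

*Step 3: Self-pairs added by regular decisions.* A self-pair costs nothing unless the candidate $i$ is outside $\mathcal C(\mu)$. In that case, Lemma 1(b) gives a set $F\in\mathcal F_i(\hat\mu)$ on all of whose pairs $\hat\mu$ and $\mu$ disagree. These pairs are young, so none of them is requested. Consequently,
$$
\log t\ \le\ \sum_{e\in F}N_e\,d(\hat\mu_e)\ \le\ \sum_{e\in F}\log W_e\ \le\ \log W.
$$
In case 2(a), the first inequality is part of the test. In case 2(b), it follows from $N_e\,d(\hat\mu_e)\ge x_e\log t$ for $e\in F$ and from $\sum_{e\in F}x_e\ge1$.

Hence $t\le W$. There is at most one decision per round, so these additions cost at most $W$ in total.

*Step 4: Distinct pairs added by regular decisions.* Suppose that a regular decision in round $t\le T$ requests $e\in\mathcal P$, using the solution $(i,x)$.

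If no pair is young, Lemma 7 gives $x_e\le\bar x_e$. If some pair $f$ is young, regularity gives $\alpha\sqrt{\log t}\le N_f<\tau$. Since $x_e\le1$, in both cases
$$
x_e\log t\le\bar x_e\log T+\tau^2/\alpha^2.
$$
The requested pair $e$ is not young. So (4) and the request rule give
$$
N_e<\frac{x_e\log t}{d(\hat\mu_e)}\le b_e:=(1+\varepsilon)\,\frac{\bar x_e\log T+\tau^2/\alpha^2}{d(\mu_e)}.
$$
A pair is never added while it waits in $Q\cup Q'$, so $N_e$ increases between successive additions of $e$. Regular decisions therefore add $e$ at most $b_e+1$ times, at a cost of $r_e(\mu)$ each.

*Summation.* Adding the four contributions and using $\tau\ge1$, we obtain, almost surely and for every $T$,
$$
R(T)\le(1+\varepsilon)\,c_\mu(\bar x)\log T+\alpha m\sqrt{\log T}+W+A\tau^2,
$$
where the constant $A$ depends only on $\mu,\alpha,\beta$ and $\varepsilon$. By Lemma 8,
$$
\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le(1+\varepsilon)\,c_\mu(\bar x).
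$$
Letting $\varepsilon\downarrow0$ proves the first claim. If the optimal $(i,x)$ is unique, then $\bar x=x$ and $c_\mu(\bar x)=C^*(\mu)$. ∎

**Proof of Theorem 4.** The preceding proof and the proof of Lemma 7 use three properties of the polytopes in step 2(b). They must be nonempty, depend only on who beats whom, and be contained in $\mathcal X_i(\nu)$.

The polytope $\mathcal X_i^{\mathrm E}(\nu)$ contains the all-ones vector and has the second property by definition. For the third, consider $F$ as in (1). If $l=L^{(1)}-1$, its constraint is one of those defining $\mathcal X_i^{\mathrm E}(\nu)$. If $l\ge L^{(1)}$, then $F$ contains a pair $\{i,k\}$ with $k\in I_i(\nu)$, whose coordinate equals one. ∎

## Appendix D: Proof of Lemma 7

For $\nu$ near $\mu$, the two matrices disagree on no pair. They therefore have the same winners, the same regrets $r_e$ and the same polytopes $\mathcal X_i$. In particular, $c_\nu(x)$ is continuous in $\nu$ at $\mu$ for each fixed $x$.

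Consider the finitely many $(i,v)$ in which $i$ is a winner and $v$ is a vertex of $\mathcal X_i$. By Fact 6, one of them, say $(i^*,v^*)$, is optimal for $\mu$. Each $(i,v)$ that is not optimal for $\mu$ satisfies $c_\mu(v)>c_\mu(v^*)$. For small $\delta$, these finitely many strict inequalities also hold for $c_\nu$. So every $(i,v)$ that is optimal for $\nu$ is optimal for $\mu$.

Now let $(i,x)$ be optimal for $\nu$, and write $x$ as a convex combination of vertices $v$ of $\mathcal X_i$ with positive weights. By linearity, each of these $(i,v)$ is optimal for $\nu$, and hence for $\mu$. By linearity again, $(i,x)$ is optimal for $\mu$. ∎

## Appendix E: Proof of Lemma 8

For $n\ge1$, Fact 5 gives $\mathbb P(\tau>n)\le2m\sum_{s\ge n}\exp(-2s\delta^2)$. This bound decays geometrically in $n$, so $\mathbb E[\tau^2]<\infty$.

The term $n=0$ shows that $W_e\ge1$. To bound its mean, assume by symmetry that $p=\mu_e>1/2$, and put $\rho=2\sqrt{p(1-p)}<1$. For $n\ge1$ and $0\le k\le n/2$, with $0^0=1$,
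$$
\mathbb P\big(\hat\mu_{e,n}=\tfrac kn\big)\exp\big(n\,d(\tfrac kn)\big)
=\Big[\binom nk\big(\tfrac kn\big)^k\big(1-\tfrac kn\big)^{n-k}\Big]\;2^np^k(1-p)^{n-k}\ \le\ \rho^n.
$$
Indeed, the bracket is a binomial probability and so is at most one. Also, $p^k(1-p)^{n-k}\le(p(1-p))^{n/2}$, because $k\le n/2$ and $1-p<p$.

Summing over $k$ and $n$ gives
$$
\mathbb E[W_e]\le\sum_{n\ge0}(n+1)\rho^n=(1-\rho)^{-2}.
$$
The variables $W_e$ are independent, so $\mathbb E[W]=\prod_e\mathbb E[W_e]<\infty$. ∎
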